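# Which Weighting Matrices Are Principled for Non-Uniform Diffusion Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Batzolis, Stanczuk, Schönlieb and Etmann showed that score matching with the weighting matrix $GG^T$ bounds the KL error of a non-uniform diffusion model. We study which other diagonal weightings carry such a guarantee. The answer depends on the *backlog*: the noise that has been injected into each coordinate and not yet matched by weight. If the relative backlog has Euclidean norm below an inverse polylogarithm at all times, then the KL bound holds with a factor $1+\eta$ and an additive error $\delta$, after a recalibration of the model that uses no data. The weighting may have rank at most one at every time, and no smoothness of the network is needed. For constant diffusion speeds, we prove that the criterion is necessary up to logarithmic factors and a constant rescaling of the weights. The recalibration is information-theoretic, and we do not give an efficient algorithm for it.

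## 1. Introduction

A diffusion model is trained by minimizing a weighted average of score errors, but it is judged by the distribution that it generates. The weights determine whether the first quantity says anything about the second. Song et al. [2] proved that the likelihood weighting makes the objective an upper bound on the Kullback–Leibler divergence. Batzolis et al. [1, Theorem 1] extended this to non-uniform diffusion, where every coordinate has its own speed and the weighting is the matrix $G(t)G(t)^T$. They also pointed out that other weightings lack a guarantee.

For uniform diffusion the bound has since been refined in several ways. Khelifa et al. [3] and Dupuis et al. [4] replace the score error by its gradient part. Dupuis et al. also obtain decaying positive scalar weights for regular networks. Giapitzakis et al. [5] reduce the accumulation of error under a Poincaré inequality, and ask how well an estimated score identifies the data when computation is unrestricted. Pang et al. [6] analyse discretization for matrix-valued schedules.

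The closest results concern the number of noise levels in dimension $d$. Xun and Price [7] hide a component of the data in a window of log-noise levels of width about $d^{-1/2}$. Wang and Zhang [8] reconstruct the score from $\tilde O(\sqrt d)$ levels by fitting polynomials in time, and they obtain a query-efficient sampler. Both works treat uniform diffusion, with the whole score vector available at each level used.

We allow each coordinate its own speed and its own weights. A small group of coordinates can then go untrained for far longer than $d^{-1/2}$, which is the scale on which fitting in time works. This can happen to one group after another, and the errors do not add up.

**Summary of contributions:**

1. We extend the bound of [1] from weightings with zero backlog, which are exactly those dominating $GG^T$, to weightings with small backlog. The leading constant is $1+\eta$ (Theorem 1).
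2. For constant speeds, we prove a converse that applies to every diagonal weighting and every sampler (Theorem 2).
3. We determine, up to logarithms, how many noise levels the individual coordinates need in training (Corollary 2).

## 2. Notation

- **Vectors.** Division and inequalities are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.
- **Probability distributions.** A *data law* is a probability measure on $\mathbb R^d$ with finite second moment. For $a\in(0,\infty)^d$, we write $\mu_a$ for $\mu*\mathcal N(0,\operatorname{diag}a)$ and for its density.
- **Entropy and Fisher information.** $H(p)=-\int p\ln p$ and $F_i(p)=\int(\partial_ip)^2/p$.
- **Oscillation.** $\operatorname{osc}_E f=\sup_Ef-\inf_Ef$.
- **Constants.** $c,C>0$ are absolute constants that may change from line to line.

## 3. Methods

### 3.1 Background: the likelihood weighting

We consider the forward process
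$$dx_t=G(t)\,dw_t,\qquad G(t)=\operatorname{diag}(g_1(t),\dots,g_d(t)),\qquad t\in[0,1],$$
with marginals $p_t=\mu_{a(t)}$. Here $\mu$ is a data law and $a_i(t)=a_i(0)+\int_0^tg_i^2$. As usual, the target $p_0$ includes the smallest noise level $a(0)$.

**Assumption 1.** We have $a_i(0)>0$ and $a_i'\le\beta a_i$ for all $i$. The interval $[0,1]$ can be cut into $N$ intervals, on each of which every $a_i$ is convex.

The main example is that of *constant speeds*, $a_i(t)=a_i(0)e^{\beta_it}$ with $0\le\beta_i\le\beta$ and $N=1$. A diagonal linear drift is removed by rescaling the coordinates. So Assumption 1 also covers the variance-preserving schedules of [1], started at a positive time, including the multi-scale schedule with $N$ scales.

A *model* consists of a Borel function $s_\theta(x,t)\in\mathbb R^d$ and a prior $\pi$. A *weighting* is $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where the $\lambda_i$ are finite nonnegative measures on $[0,1]$. Atoms describe training at single noise levels. The objective, including the prior term, is
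$$\mathcal L_\Lambda(\mu)=KL(p_1\,|\,\pi)+\frac12\sum_{i=1}^d\int\mathbb E_{x\sim p_t}\big(\partial_i\ln p_t(x)-s_{\theta,i}(x,t)\big)^2\,\lambda_i(dt).$$

Let $p_\theta^{SDE}$ be the output law of the reverse SDE with score $s_\theta$ and prior $\pi$. Under regularity conditions, [1, Theorem 1] states that
$$KL(p_0\,|\,p_\theta^{SDE})\le\mathcal L_\Lambda(\mu)\qquad\text{for }\lambda_i(dt)=g_i(t)^2dt.\tag{1}$$

### 3.2 Weightings with small backlog

Think of coordinate $i$ as a queue in which noise arrives according to $da_i$ and is served according to $\lambda_i$. Define its backlog $b_i$, and the overall relative backlog $\ell$, by
$$b_i(t)=\sup_{0\le t_0\le t}\big\{a_i(t)-a_i(t_0)-\lambda_i((t_0,t))\big\},\qquad \ell(\Lambda)=\sup_{0\le t\le1}\left\|\frac{b(t)}{a(t)}\right\|.$$
We have $\ell(\Lambda)=0$ exactly when $\Lambda$ dominates the likelihood weighting.

**Theorem 1.** *Let Assumption 1 hold, let $\eta,\delta\in(0,1]$, and suppose that*
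$$\ell(\Lambda)\le\frac{c\,\eta^2}{N^2\ln^{11}\!\big(2dN(1+\beta)/(\eta\delta)\big)}.\tag{2}$$
*Then for every model $(s_\theta,\pi)$ there is a probability measure $\nu$ such that $q_0=\nu_{a(0)}$ satisfies*
$$KL(p_0\,|\,q_0)\le(1+\eta)\,\mathcal L_\Lambda(\mu)+\delta$$
*simultaneously for all data laws $\mu$. If $\ell(\Lambda)=0$, one can take $\eta=\delta=0$.*

The proof is in Appendices A.1–A.5. The conclusion passes to any non-diagonal weighting that dominates such a $\Lambda$.

The measure $\nu$ does not depend on the data. With $q_t=\nu_{a(t)}$, the law $q_0$ is the output of the reverse SDE with score $\nabla\ln q_t$ and prior $q_1$. We call this the *recalibrated model*.

Some change to the sampler is unavoidable. Suppose that a set of times $E$ has $\lambda_i(E)=0$ and $\int_Eg_i^2>0$. Take Gaussian data and the exact model, and add a constant to the $i$-th score component on $E$. The objective stays zero, while the mean of $p_\theta^{SDE}$ moves arbitrarily far.

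The proof also gives a data-free criterion that identifies good candidates for $\nu$.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\mu,\nu$ be any data laws, let $q_0=\nu_{a(0)}$, and let $\alpha\in(0,1)$. Then*
$$KL\big(p_0\,|\,(1-\alpha)q_0+\alpha p_0\big)\le(1+\eta)\Big(\mathcal L_\Lambda(\mu)+\frac{\mathcal L_\Lambda(\nu)}{\alpha}\Big)+\frac\delta\alpha.$$

If the model already consists of the exact scores and prior of some data law $\nu$, then $\mathcal L_\Lambda(\nu)=0$, and the corollary applies to the unmodified reverse SDE.

**Idea of the proof.** Draw one of finitely many data laws at random, and follow the information that $x_t$ carries about the choice. We show that each coordinate loses this information at nearly the same rate when its noise arrives as when that noise is served. To compare the two rates, we leave the schedule and perturb only the coordinates with a backlog. In these directions the information is monotone and nearly polynomial. Monotonicity makes the errors telescope to a small fraction of the total information. A minimax argument then produces one $\nu$ for all data laws.

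Polynomial approximation for Gaussian mixtures is used for other purposes in [8, 9]. We also use Glaeser's bound on the derivative of a nonnegative function, Rademacher–Menshov chaining, and the redundancy–capacity argument [10]. Replacing a learned score by the exact scores of a fitted law appears in [5].

### 3.3 Weightings with large backlog

For $K\ge1$ we have $\mathcal L_{K\Lambda}\le K\mathcal L_\Lambda$. So Theorem 1 gives the constant $(1+\eta)K$ whenever $\ell(K\Lambda)$ is small. The next theorem is the converse.

**Theorem 2.** *Consider constant speeds $\beta_i\le\beta$. Let $K\ge1$ and $\omega=\max_i\int\lambda_i(dt)/a_i(t)$, and suppose that*
$$\ell(K\Lambda)\ge C\ln^{3/2}\!\big(2dK(1+\beta)(1+\omega)\big).$$
*Then there are a model and two finitely supported data laws, each with finite objective, such that for every probability measure $q$, one of the two laws satisfies*
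$$KL(p_0\,|\,q)\ge\frac K{20}\,\mathcal L_\Lambda(\mu)+\frac15.$$

The proof is in Appendix A.6. It uses random codebooks, as in [7]. Together the two theorems locate the best constant for a weighting: it is the factor $K\ge1$ needed to bring $\ell(K\Lambda)$ down to about one. The thresholds in the two directions differ by logarithmic factors.

### 3.4 Application to finitely many noise levels

**Corollary 2.** *Consider constant speeds, and allow $\lambda_i$ to be supported on at most $n_i$ times. Put*
$$R^2=\sum_{i=1}^d\min\Big\{1,\frac{\beta_i}{n_i+1}\Big\}^2.$$
*Some such weighting has $\ell(\Lambda)\le R$, and every such weighting has $\ell(K\Lambda)\ge R/6$ for all $K$.*

The proof is in Appendix A.7. Suppose that the coordinates form a bounded number of scales, and that a given scale has $m$ coordinates and speed $\beta$. Up to logarithms, $\beta\sqrt m$ noise levels are sufficient for this scale, and for large $m$ they are necessary. Coarse scales therefore need far fewer levels than fine ones. The grids can also be moved slightly so that no two coordinates share a time. The weighting then has rank at most one everywhere.

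### 3.5 Application to blocks that are left untrained

Let all speeds equal $\beta$, and divide the coordinates into at least two blocks of size $m$. Go through the blocks cyclically. Each block gets zero weight for a time $h$. It then gets twice the likelihood weight for a time $h$, while the next block gets zero. At all other times it gets the likelihood weight.

This weighting is singular at every time. At most two blocks have a backlog at once, so $\ell(\Lambda)\le\beta h\sqrt{2m}$. Theorem 1 therefore allows $\beta h$ of order $m^{-1/2}$, up to logarithms, however many gaps there are. The ambient dimension enters only through the logarithm.

## 4. Conclusions and future work

The likelihood weighting is the zero-backlog member of a much larger class of weightings that control the KL error. For diagonal weightings and constant speeds, we have described this class up to logarithmic factors.

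Unlike (1), Theorem 1 needs a Gaussian forward process, a positive smallest noise level and a recalibration. The main open question is whether the recalibration can be done efficiently. We have not optimized the logarithms, and a criterion for general non-diagonal weightings is also open.

## References

[1] G. Batzolis, J. Stanczuk, C.-B. Schönlieb, C. Etmann. Non-uniform diffusion models. arXiv:2207.09786, 2022.

[2] Y. Song, C. Durkan, I. Murray, S. Ermon. Maximum likelihood training of score-based diffusion models. NeurIPS, 2021.

[3] N. B. Khelifa, R. E. Turner, R. Venkataramanan. Diffusion models observe only gradients: a geometric perspective on score matching errors. arXiv:2606.06179, 2026.

[4] B. Dupuis, T. Farghly, M. Haddouche, A. Durmus, U. Simsekli. Tightening the score matching gap for diffusion models. arXiv:2607.04442, 2026.

[5] G. Giapitzakis, A. Moitra, A. Risteski, D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.

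[6] T. Pang, Z. Shen, R. Zhang. Forward-evolution error analysis and adaptive design for matrix-valued diffusion models. arXiv:2608.15103, 2026.

[7] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

[8] S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

[9] J. Chen, Y. Wu. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.

[10] D. Haussler. A general minimax result for relative entropy. IEEE Trans. Inf. Theory 43, 1997.

[11] D. Palomar, S. Verdú. Gradient of mutual information in linear vector Gaussian channels. IEEE Trans. Inf. Theory 52, 2006.

[12] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory 51, 2005.

[13] T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory 39, 1993.

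## A. Proofs

### A.1 The information in a finite mixture

We use two classical facts about a data law $\mu$.

- De Bruijn's identity (see [11]): $H(\mu_a)$ is continuously differentiable in $a$, and $\partial H(\mu_a)/\partial a_i=\frac12F_i(\mu_a)$.
- $F_i(\mu_a)\le1/a_i$, and $F_i(\mu_a)$ is nonincreasing in every coordinate of $a$. Both follow from Jensen's inequality, since the score of an independent sum is the conditional expectation of the score of a summand.

Fix finitely many data laws $\mu^j$ and probability weights $w_j$, and put $\bar\mu=\sum_jw_j\mu^j$. Define
$$I(a)=\sum_jw_jKL(\mu^j_a\,|\,\bar\mu_a)=H(\bar\mu_a)-\sum_jw_jH(\mu_a^j),$$
$$J_i(a)=\frac12\sum_jw_j\int\mu_a^j\,(\partial_i\ln\mu_a^j-\partial_i\ln\bar\mu_a)^2=\frac12\Big(\sum_jw_jF_i(\mu_a^j)-F_i(\bar\mu_a)\Big).$$
Then $I\ge0$ and $\partial I/\partial a_i=-J_i\le0$. We abbreviate $I_t=I(a(t))$ and $J_i(t)=J_i(a(t))$.

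For every probability measure $q$,
$$\sum_jw_jKL(\mu_a^j\,|\,q)=I(a)+KL(\bar\mu_a\,|\,q)\ge I(a).\tag{3}$$
The score of $\bar\mu_a$ is the posterior average of the scores of the $\mu^j_a$, so it minimizes the averaged squared error in each coordinate. Hence, for every model,
$$I_1+\sum_i\int J_i\,d\lambda_i\le\sum_jw_j\mathcal L_\Lambda(\mu^j).\tag{4}$$
Equality holds when the model consists of the exact scores and prior of $\bar\mu$.

### A.2 Polynomial approximation of the entropy

**Lemma 1.** *Let $k\ge2$ be an integer, let $\mu$ be a data law, and let $\|u/a\|\le1/(100k)$. There is a real polynomial $P$ of degree at most $k$ with*
$$|H(\mu_{a+hu})-P(h)|\le2\sqrt d\,2^{-k}h^2\qquad(|h|\le1).$$

*Proof.* Rescale so that $a=(1,\dots,1)$, and put $f=\|u\|$. We may assume that $f>0$. Let $X=U+\xi$ with independent $U\sim\mu$ and standard Gaussian $\xi$, and let $p$ be the density of $X$. For complex $|z|\le2$, define
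$$R_z=\prod_i(1+zu_i)^{-1/2}\exp\frac{zu_i\xi_i^2}{2(1+zu_i)},\qquad W=\sup_{|z|\le2}|R_z-1|.$$
For real $h$, $R_h$ is the density ratio of $\mathcal N(0,\operatorname{diag}(1+hu))$ to the standard Gaussian, evaluated at $\xi$.

We first bound $W$. The expansion
$$\ln R_z=\frac12\sum_{n\ge1}(-1)^{n-1}z^n\sum_iu_i^n(\xi_i^2-1/n)$$
gives
$$|\ln R_z|\le Q:=\Big|\sum_iu_i(\xi_i^2-1)\Big|+4\sum_iu_i^2(\xi_i^2+1).$$
The numbers $\gamma_i^\pm=\pm u_i/(8f)+u_i^2/(2f)$ satisfy $|\gamma_i^\pm|\le|u_i|/(4f)$. Since $\mathbb Ee^{\gamma(\xi_i^2-1)}\le e^{2\gamma^2}$ for $|\gamma|\le1/4$,
$$\mathbb Ee^{Q/(8f)}\le e^f\sum_\pm\mathbb E\exp\sum_i\gamma_i^\pm(\xi_i^2-1)\le2e^{f+1/8}\le3.$$
Put $\vartheta=8kf\le0.08$. By convexity, $W\le e^Q-1\le\vartheta e^{Q/\vartheta}$. Therefore
$$\mathbb EW^k\le3\vartheta^k\le4^{-k}.\tag{5}$$

Let $\rho_z=\mathbb E[R_z|X]$, so that $\rho_h=\mu_{a+hu}(X)/p(X)$. Let $\psi(x)=x\ln x-x+1$ and $Z=\ln p(X)-\mathbb E[\ln p(X)|U]$. Since $R_h$ has mean one and is independent of $U$,
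$$H(\mu_{a+hu})=H(p)-\mathbb E[(R_h-1)Z]-\mathbb E\psi(\rho_h).$$
The Gaussian Poincaré inequality, applied conditionally on $U$, gives $\mathbb EZ^2\le\sum_iF_i(p)\le d$.

Put $\bar W=\mathbb E[W|X]$. The function
$$z\mapsto\mathbb E[(R_z-1)Z]+\mathbb E[\psi(\rho_z);\,\bar W\le1/2]$$
is analytic on $|z|<2$ and bounded by $\sqrt d/4+1/4\le\sqrt d$. By Cauchy's estimates, its Taylor polynomial of degree $k$ has error at most $\sqrt d\,2^{-k}h^2$ on $[-1,1]$.

For the remaining part, we use $0\le\psi(x)\le(x-1)^2$. The Schwarz lemma gives $|R_h-1|\le|h|W/2$, and hence $|\rho_h-1|\le|h|\bar W/2$. By (5) and Jensen's inequality,
$$0\le\mathbb E[\psi(\rho_h);\,\bar W>1/2]\le h^2\,2^{k}\,\mathbb E\bar W^k\le2^{-k}h^2.\qquad\square$$

We recall Markov's inequality: a polynomial of degree at most $k$ satisfies $\max_{[0,1]}|P'|\le2k^2\max_{[0,1]}|P|$.

**Lemma 2.** *If $P$ has degree at most $k$ and is nonnegative on $[-1,1]$, then*
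$$|P'(0)|\le8k^3\Big(P(0)\int_0^1P\Big)^{1/2}.$$

*Proof.* If $P(0)=0$ then $P'(0)=0$, so assume that $P(0)>0$. Let $A=\max_{[0,1]}P$. Markov's inequality near a maximizer gives $\int_0^1P\ge A/(4k^2)$. Iterating it gives $|P^{(n)}(0)|\le(2k^2)^nA$.

Let $x\in(0,1]$, and expand $P$ at the two points $\pm x/(2k^2)$, where it is nonnegative. This gives
$$\frac{x}{2k^2}|P'(0)|\le P(0)+A(e^x-1-x)\le P(0)+Ax^2.$$
Take $x=\sqrt{P(0)/A}$. $\square$

### A.3 A maximal inequality

The next lemma lets every coordinate be compared at its own pair of times.

**Lemma 3.** *Let $\kappa\ge1$ be an integer and $\zeta=d^24^{-\kappa}$. Let $E=[t_-,t_+]\subset[0,1]$, and let $v\ge0$ satisfy $\|v/a(t_-)\|\le1/(400\kappa)$. Put*
$$D_1=I_{t_-}-I_{t_+},\qquad D_2=I_{t_-}-I(a(t_+)+v).$$
*Then*
$$\sum_iv_i\operatorname{osc}_EJ_i\le C\kappa^4\sqrt{(D_1+\zeta)(D_2+\zeta)}.$$

*Proof.* Let $k=4\kappa$ and $\epsilon=8\sqrt d\,2^{-k}$.

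*Step 1: two times.* For $t\le t'$ in $E$ and $0\le u\le v$, put
$$\Gamma(h)=I(a(t)+hu)-I(a(t')+hu).$$
This is nonnegative on $[-1,1]$ because $I$ is monotone. By Lemma 1 there is a polynomial $P$ of degree at most $k$ with $|\Gamma(h)-P(h)|\le\epsilon h^2$. In particular, $P$ and $\Gamma$ have the same value and derivative at $0$. Applying Lemma 2 to $P+\epsilon$ gives
$$|\langle u,J(t)-J(t')\rangle|\le8k^3\Big(\big(\Gamma(0)+\epsilon\big)\Big(\int_0^1\Gamma+2\epsilon\Big)\Big)^{1/2}.\tag{6}$$

*Step 2: one partition.* Divide $E$ into at most $4^\kappa$ consecutive intervals, and let $\Delta_l\in\mathbb R^d$ be the increment of $J$ over the $l$-th one. For fixed $u$, the corresponding functions $\Gamma_l$ telescope:
$$\sum_l\Gamma_l(0)=D_1,\qquad\sum_l\Gamma_l(h)=I(a(t_-)+hu)-I(a(t_+)+hu)\le D_2\quad(0\le h\le1).$$
We sum (6), using Cauchy–Schwarz and $4^\kappa\epsilon\le8\zeta$, to obtain
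$$\sum_l|\langle u,\Delta_l\rangle|\le C\kappa^3\sqrt{(D_1+\zeta)(D_2+\zeta)}\qquad(0\le u\le v).\tag{7}$$

Assign each coordinate $i$ to one group $(l,\pm)$, where $l$ maximizes $|\Delta_{l,i}|$ and $\pm$ is the sign of that entry. Let $v^{l,\pm}$ be the restriction of $v$ to this group. Form a random $u$ by including each $v^{l,\pm}$ independently with probability $1/2$. Conditioning on all other groups shows that $\mathbb E|\langle u,\Delta_l\rangle|\ge\frac12|\langle v^{l,\pm},\Delta_l\rangle|$. Thus
$$\sum_iv_i\max_l|\Delta_{l,i}|=\sum_{l,\pm}|\langle v^{l,\pm},\Delta_l\rangle|\le4\,\mathbb E\sum_l|\langle u,\Delta_l\rangle|,\tag{8}$$
and (7) bounds the right side.

*Step 3: chaining.* The function
$$\Psi(t)=\frac12\sum_ia_i(t_-)\Big(\sum_jw_jF_i(\mu^j_{a(t)})+F_i(\bar\mu_{a(t)})\Big)$$
is a sum of continuous nonincreasing terms, and it takes values in $[0,d]$ on $E$. Divide $E$ into $4^\kappa$ cells, over each of which $\Psi$ drops by at most $d4^{-\kappa}$. On each cell, $J_i$ oscillates by at most $d4^{-\kappa}/a_i(t_-)$. Restricting the oscillations to the cell endpoints therefore changes $\sum_iv_i\operatorname{osc}_EJ_i$ by at most $2\zeta$.

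Group the cells dyadically, which gives $2\kappa+1$ partitions. Every interval between two cell endpoints is a union of non-overlapping intervals, with at most two from each partition. Applying (8) to each partition proves the lemma. $\square$

### A.4 Matching noise to weight

We serve each queue in order of arrival. The coordinate index is omitted in the next lemma.

**Lemma 4.** *There are nondecreasing maps $t^{\rm in}\le t^{\rm out}$ from $[a(0),a(1))$ to $[0,1]$ with the following properties.*

1. *The image of Lebesgue measure under $t^{\rm in}$ is $da$. Its image under $t^{\rm out}$ is at most $\lambda$ on $[0,1)$ and has mass $b(1)$ at $1$.*
2. *For every $\tau\in[0,1]$, the set $\{t^{\rm in}<\tau\le t^{\rm out}\}$ has measure $b(\tau)$.*
3. *$a(t^{\rm out})-a(t^{\rm in})\le b(t^{\rm out})$.*

*Proof.* Put
$$\hat a(t)=a(t)-b(t)=\inf_{t_0\le t}\{a(t_0)+\lambda((t_0,t))\}.$$
Then $a(0)\le\hat a\le a$, and $0\le\hat a(t')-\hat a(t)\le\lambda([t,t'))$ for $t<t'$. In particular, $\hat a$ is nondecreasing and left-continuous. Define
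$$t^{\rm in}(y)=\max\{t:a(t)\le y\},\qquad t^{\rm out}(y)=\max\{t:\hat a(t)\le y\}.$$
We have $t\le t^{\rm in}(y)$ exactly when $a(t)\le y$, and $t\le t^{\rm out}(y)$ exactly when $\hat a(t)\le y$. This gives properties 1 and 2. Property 3 follows from $a(t^{\rm in})=y\ge\hat a(t^{\rm out})$. $\square$

**Lemma 5.** *Under Assumption 1 and (2), every finite mixture satisfies*
$$I_0\le(1+\eta)\Big(I_1+\sum_i\int_{[0,1)}J_i\,d\lambda_i\Big)+\delta.$$

*Proof.* First let $N=1$. Extend each $a_i$ beyond time $1$ linearly with its final slope, so that it stays convex. We will choose positive integers $\kappa,M$ with
$$\tfrac32M\ell(\Lambda)\le\frac1{400\kappa},\qquad2M\beta\sqrt d\,2^{-\kappa}\le\frac1{400\kappa}.\tag{9}$$

Since $I_0-I_1=\sum_i\int J_i\,da_i$ and $J_i\ge0$, Lemma 4 gives
$$I_0-I_1-\sum_i\int_{[0,1)}J_i\,d\lambda_i\le\langle b(1),J(1)\rangle+\sum_i\int\big|J_i(t_i^{\rm in}(y))-J_i(t_i^{\rm out}(y))\big|\,dy.\tag{10}$$

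*The terminal term.* The function $h\mapsto I(a(1)+hMb(1))$ takes values in $[0,I_0]$ on $[0,1]$. Lemma 1 with $k=4\kappa$ and Markov's inequality give
$$\langle b(1),J(1)\rangle\le C\kappa^2M^{-1}\big(I_0+\sqrt d\,2^{-4\kappa}\big).$$

*Sorting by waiting time.* For $1\le j<\kappa$, put $y$ in class $j$ if $t_i^{\rm out}(y)-t_i^{\rm in}(y)\in(r,2r]$, where $r=2^{-j}$. Class $\kappa$ takes all remaining $y$, whose waiting times are at most $2r$ with $r=2^{-\kappa}$.

Fix a class and $\tau\in\{r,2r,\dots,1\}$. Let $v_i$ be the measure of the set of $y$ in this class with $t_i^{\rm in}(y)\in[\tau-r,\tau)$. For these $y$, both times lie in $E_\tau=[\tau-r,\min\{\tau+2r,1\}]$. Their contribution to (10) is at most $\sum_iv_i\operatorname{osc}_{E_\tau}J_i$. Moreover,
$$v\le a(\tau)-a(\tau-r).\tag{11}$$

We check that Lemma 3 applies to $Mv$ on $E_\tau$. For class $\kappa$, (11) gives $v_i/a_i(\tau-r)\le e^{\beta r}-1\le2\beta r$, and (9) suffices.

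In the other classes, $t_i^{\rm in}<\tau\le t_i^{\rm out}$, so $v_i\le b_i(\tau)$. If $v_i>0$, pick one of the corresponding $y$. Convexity, property 3 and $\ell(\Lambda)\le1/4$ give
$$a_i(\tau)-a_i(\tau-r)\le a_i(t_i^{\rm out})-a_i(t_i^{\rm in})\le\tfrac13a_i(t_i^{\rm in})\le\tfrac13a_i(\tau).$$
Hence $\|v/a(\tau-r)\|\le\frac32\ell(\Lambda)$, and again (9) suffices.

*Summation.* By (11) and convexity, $a(\tau+2r)+Mv\le a(\tau+(M+2)r)$. So the quantities in Lemma 3 satisfy
$$D_1\le I_{\tau-r}-I_{\tau+2r},\qquad D_2\le I_{\tau-r}-I_{\tau+(M+2)r}.$$
Their sums over $\tau$ are at most $3I_0$ and $(M+3)I_0$. By Cauchy–Schwarz, one class contributes at most
$$\frac{C\kappa^4}M\sqrt{(3I_0+2^\kappa\zeta)\big((M+3)I_0+2^\kappa\zeta\big)}\le\frac{C\kappa^4}{\sqrt M}\big(I_0+d^22^{-\kappa}\big).$$
Thus the right side of (10) is at most $C_1\kappa^5M^{-1/2}(I_0+d^22^{-\kappa})$ for an absolute constant $C_1$.

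Take
$$\kappa=\Big\lceil C_2\ln\frac{2d(1+\beta)}{\eta\delta}\Big\rceil,\qquad M=\big\lceil(2C_1\kappa^5/\eta)^2\big\rceil.$$
For a large absolute $C_2$, the second condition in (9) holds and $d^22^{-\kappa}\le\delta$. The first condition follows from (2) for small $c$. The right side of (10) is now at most $\frac\eta2(I_0+\delta)$. Rearranging proves the case $N=1$.

For general $N$, apply this case to each of the $N$ intervals, with parameters $\eta/(2N)$ and $\delta/(2N)$. Restricting to an interval and rescaling it to $[0,1]$ increases neither the backlog nor $\beta$. Compose the resulting inequalities and use $(1+\eta/(2N))^N\le1+\eta\le2$. $\square$

### A.5 One distribution for all data laws

*Proof of Theorem 1.* Put $B(\mu)=(1+\eta)\mathcal L_\Lambda(\mu)+\delta$. Only data laws with $B(\mu)<\infty$ matter. Take finitely many of them, with smoothed versions $p^j=\mu^j_{a(0)}$. By Lemma 5 and (4), the continuous function
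$$\Phi(w)=I_0(w)-\sum_jw_jB(\mu^j)$$
is nonpositive on the simplex.

Let $w^*$ maximize $\Phi$, and put $q=\sum_jw_j^*p^j$. Fix $j$, and move a fraction $\epsilon$ of the weight to it. The new mixture is $q^\epsilon=(1-\epsilon)q+\epsilon p^j$. By (3),
$$\Phi(w^*)\ge\Phi\big((1-\epsilon)w^*+\epsilon e_j\big)\ge(1-\epsilon)\Phi(w^*)+\epsilon\big(KL(p^j\,|\,q^\epsilon)-B(\mu^j)\big).$$
Hence $KL(p^j|q^\epsilon)\le B(\mu^j)$. Lower semicontinuity gives $KL(p^j|q)\le B(\mu^j)$ for all $j$. So $\nu=\sum_jw_j^*\mu^j$ works for this finite family.

Now let $\nu$ range over the probability measures on the one-point compactification $\mathbb R^d\cup\{\infty\}$. This set is weakly compact. Gaussian convolution, with $\infty$ kept fixed, is weakly continuous on it. The sets
$$\{\nu:KL(\mu_{a(0)}\,|\,\nu_{a(0)})\le B(\mu)\}$$
are therefore closed, and we have shown that they have the finite intersection property. Choose $\nu$ in their intersection, and move any mass at $\infty$ to the origin. This increases the density of $\nu_{a(0)}$ on $\mathbb R^d$, so all the inequalities are preserved.

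If $\ell(\Lambda)=0$, let $\eta,\delta\to0$ in Lemma 5 before running this argument. $\square$

*Proof of Corollary 1.* Apply Lemma 5 and (4) to $\mu,\nu$ with weights $\alpha,1-\alpha$. Then use $I_0\ge\alpha\,KL(p_0\,|\,(1-\alpha)q_0+\alpha p_0)$. $\square$

### A.6 The converse

The next lemma combines the standard random coding and soft covering arguments [13].

**Lemma 6.** *Let $m\ge1$ and $\rho\in(0,1]$. There are two laws on $\{\pm1\}^m$ whose even mixture satisfies*
$$I(\mathbf 1)\ge\ln2-\epsilon,\qquad I(e^\rho\mathbf 1)\le\epsilon,\qquad\text{where }\epsilon=Ce^{-cm\rho^2}.$$

*Proof.* The first law is uniform. At noise variance $s\ge1$, the log-likelihood ratio of $\mathcal N(u,s\,\mathrm{Id})$ to the smoothed uniform law is
$$\imath_s(u,y)=\sum_l\ln\frac2{1+e^{-2u_ly_l/s}}.$$
For $y=u+\sqrt s\,\xi$, this is a $2\sqrt m$-Lipschitz function of $\xi$. Its mean is $m\chi(s)$, where $\chi(s)$ is the mutual information of one noisy sign. By Gaussian concentration, it deviates from its mean by at least $\vartheta$ with probability at most $2e^{-\vartheta^2/(8m)}$.

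The I-MMSE formula [12] gives
$$\chi(1)-\chi(e^\rho)=\frac12\int_{e^{-\rho}}^1\operatorname{mmse}(\gamma)\,d\gamma\ge c_0\rho,\qquad c_0=\frac{\operatorname{mmse}(1)}4>0.$$
Put $\vartheta=c_0m\rho/5$. We may assume that $\vartheta\ge1$, since otherwise the lemma holds by the choice of $C$. Choose an integer $L$ with
$$m\chi(e^\rho)+2\vartheta\le\ln L\le m\chi(1)-2\vartheta.$$
The second law is the empirical law of $L$ independent uniform points $u^1,\dots,u^L$.

At $s=1$, consider the event $\max_j\imath_1(u^j,y)>\ln L+\vartheta$. It has probability at most $e^{-\vartheta}$ under the first smoothed law, because each $e^{\imath_1(u^j,y)}$ has mean one. It has probability at least $1-2e^{-\vartheta^2/(8m)}$ under the second. So $TV\ge1-Ce^{-cm\rho^2}$ for every choice of the points.

At $s=e^\rho$, the density ratio of the smoothed laws is $L^{-1}\sum_je^{\imath_s(u^j,y)}$, which has mean one over the points. Split each term according to whether $\imath_s\le\ln L-\vartheta$. The average of the small terms has variance at most $e^{-\vartheta}$ for each $y$. The average of the other terms has mean at most $2e^{-\vartheta^2/(8m)}$ over the points and $y$. Thus
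$$\mathbb E\,TV\le\tfrac12e^{-\vartheta/2}+2e^{-\vartheta^2/(8m)},$$
and we fix points that satisfy this bound.

Finally, $I\le TV\ln2$, and Fano's inequality gives $\ln2-I\le2\sqrt{1-TV}$. $\square$

*Proof of Theorem 2.* Write $n=2dK(1+\beta)(1+\omega)$.

*Step 1: a window with little weight.* Let $b$ be the backlog of $K\Lambda$, and choose $t$ with $\|b(t)/a(t)\|\ge\ell(K\Lambda)/2$. For each $i$ with $b_i(t)>0$, choose $t_i<t$ attaining at least half of the supremum that defines $b_i(t)$. Put
$$\rho_i=\min\{1,\beta_i(t-t_i)\},\qquad r_i=\rho_i/\beta_i\le t-t_i.$$
Since $a_i(t)-a_i(t_i)\le\rho_ia_i(t)$, we have
$$\rho_i\ge\frac{b_i(t)}{2a_i(t)},\qquad K\lambda_i((t-r_i,t))\le\rho_ia_i(t).$$

Discard the indices with $\rho_i<d^{-1/2}$, which contribute at most $1$ to $\sum_i\rho_i^2$. The remaining pairs $(\rho_i,r_i)$ fall into $O(\ln^2n)$ dyadic classes. One class $S$, on which $\rho\le\rho_i\le2\rho$ and $r\le r_i\le2r$, therefore has
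$$|S|\rho^2\ge C'\ln n.$$
Here $C'$ can be made as large as we wish by increasing the constant in the theorem.

For $i\in S$ we have $\rho/2\le\beta_ir\le1$. The measure $\tilde\lambda_i=\lambda_i/(\beta_ia_i)$ satisfies
$$\tilde\lambda_i((t-r,t))\le\frac{2er}K,\qquad\tilde\lambda_i([0,1])\le2\sqrt d\,\omega r.\tag{12}$$

*Step 2: the two laws.* Apply Lemma 6 with $|S|$ and $\rho/4$. For $\sigma\in[t-r,t-r/2]$, place the two laws on the coordinates in $S$, multiply coordinate $i$ by $\sqrt{a_i(\sigma)}$, and set all other coordinates to zero. Their even mixture has $I_\sigma\ge\ln2-\epsilon$ and $I_{\sigma+r/2}\le\epsilon$. Also $J_i=0$ for $i\notin S$.

By scaling, $\beta_ia_i(t')J_i(t')=\phi_i(t'-\sigma)$ for functions $\phi_i\ge0$ on $\mathbb R$ that do not depend on $\sigma$. Their sum is the rate at which the information decreases, so
$$\sum_i\int_{\mathbb R}\phi_i\le\ln2,\qquad\sum_i\int_{\mathbb R\setminus[0,r/2]}\phi_i\le2\epsilon.$$

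*Step 3: averaging.* Let the model consist of the exact scores and prior of the mixture. By the equality case of (4), the mean objective of the two laws is
$$I_1+\sum_{i\in S}\int\phi_i(t'-\sigma)\,\tilde\lambda_i(dt').$$
Average this over a uniform $\sigma\in[t-r,t-r/2]$. If $t'\notin(t-r,t)$, then $t'-\sigma\notin(0,r/2)$. So by (12) the average is at most
$$\epsilon+\frac{4e\ln2}K+8\sqrt d\,\omega\epsilon.$$
For large $C'$ this is at most $9/K$, and also $\ln2-\epsilon\ge2/3$.

Fix a $\sigma$ whose mean objective is at most $9/K$. For every $q$, (3) shows that the mean of $KL(p_0|q)$ over the two laws is at least $I_0\ge2/3$. Since $2/3-9/20>1/5$, one of the two laws satisfies the claim. $\square$

### A.7 Finitely many noise levels

*Proof of Corollary 2.* For coordinate $i$, put $t_j=j/(n_i+1)$. Give $t_j$ the weight $a_i(t_j)-a_i(t_{j-1})$ for $1\le j\le n_i$. For $t\in(t_j,t_{j+1}]$, we then have
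$$b_i(t)\le a_i(t)-a_i(t_j)\le a_i(t)\min\{1,\beta_i/(n_i+1)\}.$$
Hence $\ell(\Lambda)\le R$.

Conversely, let $\lambda_i$ be supported on at most $n_i$ times, and put $h=1/(2n_i+2)$. For a set of $t$ of measure at least $1/2$, the interval $(t-h,t)$ lies in $[0,1]$ and carries no weight. At these times the backlog of $K\Lambda$ satisfies
$$\frac{b_i(t)}{a_i(t)}\ge1-e^{-\beta_ih}\ge\frac14\min\Big\{1,\frac{\beta_i}{n_i+1}\Big\}.$$
Squaring, summing over $i$ and integrating over $t$ gives $\ell(K\Lambda)^2\ge R^2/32$. $\square$
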